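# Learning Transit Times from Timestamp-Free Detections of Independent Semi-Markov Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a sensor network which records only the order of its detections can still measure time. In our model, $N$ indistinguishable agents perform independent semi-Markov walks, with a common unknown law, on a strongly connected directed graph without self-loops. Each edge has a transit-time density that is arbitrary apart from an exponentially decaying upper bound. We first prove that an infinite record of the order determines the graph, the routing probabilities and $N$. For $N\ge2$ it also determines the mean transit times, up to a common unit. Our main theorem is that, for $N\ge 2$, it determines the *entire transit-time distribution of every edge* in that unit, provided the graph has two disjoint cycles that form the only cycle cover of their vertices. Every connected two-way graph that is not complete multipartite qualifies. Finally, for a fixed network in steady state, a simple estimator recovers the directed graph from $O(N)$ detections. This order cannot be improved in general, even with timestamps.

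**Key words:** sensor networks, topology inference, semi-Markov processes, identifiability

## 1 Introduction

This paper asks what a sensor network loses when it discards its timestamps. Agents move through an environment and trigger the sensors they pass. The network keeps a list of which sensor fired first, which fired second, and so on. It records no identities and no times.

Marinakis, Giguère and Dudek [1] proposed learning the topology of the network from such a list. They ended by asking how the number of observations needed depends on the number of agents, and how their setting compares with the one in which times are available. Methods that use timestamps estimate more than a graph. They also estimate how often each link is chosen and how long it takes to traverse, which is what a tracking system needs. The transit times might seem to be lost with the timestamps.

A small example suggests why they need not be. Place sensors 1, 2, 3, 4 along a corridor. With one agent, the list is a Markov chain and says nothing about time. Now add a second agent. While one paces between 1 and 2 and the other between 3 and 4, the list shows how many laps the first completes per lap of the second. Each agent is a clock for the other. These clocks, however, are random, their laws are the very things we wish to learn, and in general we cannot tell which agent caused which detection.

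We show that these difficulties can be overcome exactly. For independent semi-Markov agents satisfying the assumptions of Section 3, we prove the following.

- On every admissible graph, the order determines the directed topology, the routing probabilities and the number $N$ of agents. If $N\ge2$, it determines the mean transit times up to a common factor (Theorem 1).
- If $N\ge2$ and the graph has two disjoint cycles that are the only cycle cover of their vertices, the order determines every transit-time distribution up to the same factor (Theorem 2). In the limit of long records, timestamps then contribute only the unit of time.
- For a fixed network in steady state, $O(N)$ detections suffice to recover the directed topology (Theorem 3).

No parametric family is assumed for the transit times, and no bound on $N$ is needed. The first two results concern identifiability and do not give rates.

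## 2 Background

Topology inference from anonymous detections has mostly relied on a clock. Makris, Ellis and Black [2] locate peaks in the temporal correlation between cameras, and Tieu, Dalley and Grimson [3] measure statistical dependence between departures and arrivals. Marinakis and Dudek [4] fit routing probabilities and delay distributions by stochastic Expectation Maximization. Our model is of the type used in that work.

The rigorous results for anonymous agents that are closest to ours also use a clock. Brown [5] estimates the service distribution of an infinite-server queue from unmatched arrival and departure times. Gupta, Mandjes, Ravner and Wang [6] recover the routing of a network of such queues from population counts at Poisson times of known rate. Martin, Pryer and Zanetti [7] estimate a transition matrix from $N$ anonymous walkers moving in synchronous rounds, with a bound on the number of rounds that is cubic in $N$. Benjamini and Kozma [8] count walkers from the times of their visits to one vertex.

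Without a clock, the closest work is [1]. It argues that the smallest graph consistent with an infinite record is correct, given an upper bound on $N$ and unbounded transit times. The argument uses long back-and-forth runs along an edge, and it yields neither routing probabilities nor times. Interleaved Markov sources were studied by Batu, Guha and Kannan [9] and, for disjoint alphabets, by Seroussi, Szpankowski and Weinberger [10]. There the interleaving is made by a discrete switch, and there is no physical time to recover. If the order is discarded as well, stationary occupation times do not distinguish a chain from its reversal; see Pemmasani [11].

We know of no earlier result that recovers transit-time distributions from the order of anonymous detections. Our tools are classical: the fundamental matrix [12], martingale decomposition of additive functionals [13], exponential change of measure [14], and the expansion of renewal functions over the poles of their Laplace transforms [15].

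## 3 Problem Definition

The sensors are the vertices of a directed graph $G=(V,E)$ with $n\ge2$ vertices. We make the following assumptions.

1. $G$ is strongly connected and has no self-loops.
2. There are $N\ge1$ agents, moving independently. An agent arriving at $u$ chooses its next vertex $v$ with probability $P_{uv}$, which is positive exactly when $(u,v)\in E$. It reaches $v$ after an independent time with density $f_{uv}$.
3. There are constants $c_0,c_1>0$ with $f_{uv}(t)\le c_1e^{-c_0t}$ for all edges and all $t>0$.

Assumption 3 covers, for example, uniform, truncated normal and phase-type laws. Each arrival is a detection. The input is the sequence $o_1,o_2,\dots$ of detecting vertices, in order of occurrence. Only $V$ is known in advance.

Let $\pi$ be the stationary row vector of $P$, and let $m_{uv}$ be the mean of $f_{uv}$. Multiplying all times by one constant does not change the order. We therefore fix the unit of time by requiring $\sum_{u,v}\pi_uP_{uv}m_{uv}=1$. Set
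$$J_{uv}=\pi_uP_{uv},\qquad M_{uv}=\pi_uP_{uv}m_{uv},$$
with both equal to zero off $E$. In steady state, $J$ is the law of an agent's edge just after one of its own detections, and $M$ is the law of its edge at a fixed time.

Let $S_k$ be the multiset of edges occupied just after detection $k$. Let $U_k$ be the multiset of their tails and $W_k$ the multiset of their heads. Thus $U_k$ lists where the agents were last seen, and $W_k$ lists where they will be seen next. Neither is observed. For a vector $y$ we write $y^W=\prod_{v\in W}y_v$.

Let $\mathbb P$ be the law under which agent 1 follows a two-sided stationary vertex chain and makes detection 0 at time 0, while the other agents are independent and stationary in time. We call this the *steady state*.

**Lemma 1** *Under $\mathbb P$ the sequence $(o_k,S_k)_{k\in\mathbb Z}$ is stationary. From any initial condition, the running average of any function of finitely many consecutive terms converges almost surely to its $\mathbb P$-mean. Reversing time in steady state gives a system of the same kind, with routing $P^*_{vu}=\pi_uP_{uv}/\pi_v$.*

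*Proof.* We use two standard facts.

(F1) A regenerative process whose cycle length has a density and a finite mean can be coupled with its stationary version so that the two coincide after an almost surely finite time. If the cycle length and the initial delay have exponential moments, so does the coupling time [16, Chs. VI–VII], [17, Ch. 10].

(F2) The Palm version of an ergodic stationary marked point process is stationary under the shift by one point, and it gives the almost sure limits of averages over points. For an independent superposition, it is obtained by choosing one component in proportion to its rate, giving it its Palm law, and leaving the others stationary [18, Ch. 1].

An agent regenerates at its visits to a fixed vertex. By (F1) it is mixing, so $N$ independent agents are jointly ergodic. By (F2), $\mathbb P$ is their Palm version up to labels, and (F1) transfers the limits to any initial condition. The last claim holds for each agent separately, since its transit times are independent given its vertex sequence. ∎

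Call the $\mathbb P$-law of $(o_k)$ the *order law*. By Lemma 1, the word frequencies of a single infinite record reveal it almost surely. We say that the order *determines* a quantity if any two systems satisfying Assumptions 1–3 with the same order law have the same value of that quantity.

Below, $\mathcal F_k$ is generated by $(o_j,S_j)_{j\le k}$, and $h_k$ is the destination chosen at detection $k$. Given $\mathcal F_{k-1}$ and $o_k$, the vertex $h_k$ has law $P(o_k,\cdot)$, and
$$W_k=W_{k-1}-\{o_k\}+\{h_k\}.\tag{1}$$
We write $\operatorname{Clim}$ for a Cesàro limit.

## 4 Topology and Mean Transit Times

### 4.1 Interleaving Preserves the Fundamental Matrix

Let $\Pi$ be the matrix whose rows all equal $\pi$, and let $F=(I-P+\Pi)^{-1}$ be the fundamental matrix. Put $R_k(u,v)=\mathbb P(o_k=v\mid o_0=u)$. Each $R_k$ depends on $N$ and on the transit times, but their centred sum does not.

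**Lemma 2** *We have*
$$F=I+\operatorname*{Clim}_{L\to\infty}\sum_{k=1}^L(R_k-\Pi).$$
*Hence the order determines $P$ and $G$.*

*Proof.* Take a function $b$ with $\pi b=0$ and put $g=Fb$. Then $\pi g=0$ and $g-Pg=b$. Let $\Gamma_k$ be $\sum_{v\in W_k}g(v)$ minus its mean, and let $D_k=g(h_k)-Pg(o_k)$. The $D_k$ are bounded martingale differences, and (1) gives
$$b(o_k)=\Gamma_{k-1}-\Gamma_k+D_k.\tag{2}$$
Therefore $\sum_{k=1}^L(R_kb)(u)=\mathbb E[\Gamma_0-\Gamma_L\mid o_0=u]$.

The contribution of $\Gamma_L$ has Cesàro limit zero by Lemma 1. Agents $2,\dots,N$ are independent of $o_0$, so
$$\mathbb E[\Gamma_0\mid o_0=u]=Pg(u)=((F-I)b)(u).$$
The two sides of the claimed identity thus agree on $b$. They also agree on constants. Finally, $\pi$ is the law of $o_0$, and $P=I+\Pi-F^{-1}$. ∎

### 4.2 Recovering the Law of the Hidden Positions

Once $P$ is known, a long stretch of the future can stand in for the hidden multiset $W_j$. A long stretch of the past can stand in for $U_0$.

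**Lemma 3** *The order determines $N$, and it determines $M$ if $N\ge2$. For every $j\ge0$ it also determines the joint law of $(U_0,o_1,\dots,o_{j+1},W_j)$.*

*Proof.* Fix a positive vector $y$ and set $z(v)=y_v/(Py)_v$. By (1),
$$\prod_{k=j+1}^{j+L}\frac{y_{h_k}}{(Py)_{o_k}}=\frac{y^{W_{j+L}}}{y^{W_j}}\prod_{k=j+1}^{j+L}z(o_k).$$
The left side is a likelihood ratio. It changes the routing after detection $j$ to $P_{uv}y_v/(Py)_u$ and keeps the transit laws. Writing $\mathbb E^y$ for the changed system, we obtain
$$\mathbb E\Big[\prod_{k=j+1}^{j+L}z(o_k)\,\Big|\,\mathcal F_j\Big]=y^{W_j}\,\mathbb E^y\big[1/y^{W_{j+L}}\mid\mathcal F_j\big].$$
The right side is bounded uniformly in $L$. By Lemma 1 for the changed system, its Cesàro limit is $\gamma(y)y^{W_j}$. Here $\gamma(y)>0$ is a constant that does not depend on $j$, and $\gamma(\mathbf 1)=1$.

Apply the same argument in reversed time, with a positive vector $x$ and $z^*(u)=x_u/(P^*x)_u$. For any function $\Phi$ of $o_1,\dots,o_j$, we get
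$$\operatorname*{Clim}_{L'}\operatorname*{Clim}_{L}\ \mathbb E\Big[\prod_{k=-L'}^{0}z^*(o_k)\cdot\Phi\cdot\prod_{k=j+1}^{j+L}z(o_k)\Big]=\gamma^*(x)\gamma(y)\,\mathbb E[x^{U_0}\Phi\,y^{W_j}],\tag{3}$$
where $\gamma^*(x)>0$ and $\gamma^*(\mathbf 1)=1$. The order determines the left side, by Lemma 2.

Take $j=0$ and $\Phi=1$. By the definition of $\mathbb P$,
$$\mathbb E[x^{U_0}y^{W_0}]=(x^TJy)(x^TMy)^{N-1}.\tag{4}$$
Divide (3) at $(x,y)$ by its values at $(x,\mathbf 1)$ and $(\mathbf 1,y)$. The factors $\gamma^*$ and $\gamma$ cancel. Since $J$ is known, the order determines the rational function
$$\left(\frac{x^TMy}{(x^TM\mathbf 1)(\mathbf 1^TMy)}\right)^{N-1}.$$
The matrix $M$ has zero diagonal and no zero row or column, so its rank is at least two. The polynomial $x^TMy$ is therefore irreducible, and the fraction is in lowest terms. The degree of its numerator gives $N$. If $N\ge2$, the numerator gives $M$ up to a scalar, which is fixed by $\mathbf 1^TM\mathbf 1=1$.

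Now (4) is known, and hence so is $\gamma^*(x)\gamma(y)$. By (3), the law of $(U_0,o_1,\dots,o_j,W_j)$ is determined for every $j$. Lastly, if $\Phi$ is the indicator of a word $o_1\cdots o_{j+1}$ ending in $v$, then
$$\mathbb E[x^{U_0}\Phi\, y^{W_{j+1}}]=\frac{(Py)_v}{y_v}\,\mathbb E[x^{U_0}\Phi\, y^{W_j}].$$
This gives the stated joint law. ∎

Since $m_{uv}=M_{uv}/J_{uv}$, the two lemmas give our first theorem.

**Theorem 1** *Under Assumptions 1–3, the order determines $G$, $P$ and $N$. If $N\ge2$, it also determines all mean transit times, up to a common unit of time.*

## 5 The Two-Cycle Approach

We now turn to the full distributions. The plan is to reweight the record so that the agents circulate on two separate cycles. A generating function of the record then has a pole where the growth rate of one agent on the first cycle balances the decay rates of the others on the second. We read the transit times from this pole and its residue.

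Throughout this section $N\ge2$, and a tilde marks a second system with the same order law. By Theorem 1 the two systems share $G$, $P$, $N$ and the means $m_{uv}$.

### 5.1 Separating Two Cycles

Two vertex-disjoint directed cycles $A,B$ form a *rigid pair* if they are the only way to partition their combined vertex set into directed cycles of $G$. Cycles of length two are allowed. We call $G$ *two-way* if the reverse of every edge is an edge. The routing and transit laws may still differ in the two directions.

**Lemma 4** *$G$ has a rigid pair in each of the following cases:*

*(a) $G$ has two disjoint cycles with no edge from the second to the first;*

*(b) $G$ is two-way and is not complete multipartite.*

*Proof.* In case (a), replace each cycle by a shortest cycle within its vertex set. The new cycles have no chords, and no cycle in their union can meet both.

In case (b), the relation "equal or non-adjacent" is not transitive. So there are an edge $bb'$ and a third vertex $a'$ adjacent to neither end. Let $a$ be a neighbour of $a'$. Among these four vertices the only cycle through $a'$ is $aa'$, so $aa'$ and $bb'$ form a rigid pair. ∎

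From now on we assume that $A,B$ is a rigid pair.

**Lemma 5** *The vertices can be given distinct integer ranks $\xi_v$ with the following property. If $p(v)$ is the in-neighbour of $v$ of least rank, then the only cycles formed by the edges $(p(v),v)$ are $A$ and $B$.*

*Proof.* For $v\in A\cup B$, let $v^-$ be its predecessor on its cycle. Draw an auxiliary arrow from $v^-$ to every other in-neighbour of $v$ in $A\cup B$. A directed cycle of auxiliary arrows would let us permute predecessors and obtain a second partition into cycles. So there is none, and we can rank $A\cup B$ so that ranks increase along the arrows.

Rank the remaining vertices afterwards, in order of directed distance from $A\cup B$. Then $p(v)=v^-$ on $A\cup B$. Every other vertex has $\xi_{p(v)}<\xi_v$, so iterating $p$ leads into $A\cup B$. ∎

Let $V_1$ and $V_2$ be the sets of vertices from which iterating $p$ leads to $A$ and to $B$, respectively. Give each edge the *cost*
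$$d_{uv}=\xi_u-\xi_{p(v)}\ge0.$$
The cost is zero exactly when $u=p(v)$. The total cost of a collection of edges depends only on the multisets of their tails and heads. We can therefore compute it without knowing which tail goes with which head.

### 5.2 An Observable Generating Function

Consider the $N+j$ traversals that are in progress at some time between detections $0$ and $j+1$. Their tails are $U_0+\{o_1,\dots,o_j\}$ and their heads are $\{o_1,\dots,o_j\}+W_j$. Let $d^{(j)}$ be their total cost. For $\delta>0$ and positive vectors $z,y$, define a row vector $\Psi$ by
$$\Psi_v=\sum_{j\ge0}\mathbb E\Big[\delta^{d^{(j)}}\,z_{o_1}\cdots z_{o_j}\;y^{W_j-\{v\}}\,;\ o_{j+1}=v\Big]\in[0,\infty].$$
By Lemma 3, $\widetilde\Psi=\Psi$.

To compute $\Psi$, put $\theta=(\delta,z)$ and $Z=\operatorname{diag}(z)$. Let $Q_0(t)$ be the matrix with entries $\delta^{d_{uv}}P_{uv}f_{uv}(t)$, and let $Q_1(t)=\int_t^\infty Q_0$ and $Q_2(t)=\int_t^\infty Q_1$. For $\sigma,\tau\in\{0,1\}$, with $*$ denoting convolution, set
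$$K_{\sigma\tau}=Q_{\sigma+\tau}+\sum_{k\ge0}(Q_\sigma Z)*(Q_0Z)^{*k}*Q_\tau,\qquad w_{\sigma0}=\pi K_{\sigma0},\qquad w_{\sigma1}=\pi K_{\sigma1}y.$$
These are the expected weights of one agent over a time interval $(0,t)$.

- The index $\sigma=0$ describes an agent detected at time 0. The index $\sigma=1$ describes a stationary agent, which is on $(u,v)$ with residual time in $ds$ with probability $J_{uv}\big(\int_s^\infty f_{uv}\big)ds$.
- The index $\tau=0$ gives the density of a detection at time $t$, as a row vector over its location. The index $\tau=1$ describes an agent in transit at time $t$.

Detection $j+1$ is made either by agent 1 or by one of the other $N-1$ agents. Integrating over its time and using independence gives
$$\Psi=\int_0^\infty\Big(w_{00}\,w_{11}^{N-1}+(N-1)\,w_{10}\,w_{01}\,w_{11}^{N-2}\Big)\,dt.\tag{5}$$

### 5.3 Comparing Poles

We now allow $\theta$ to be complex. Let $q_\sigma(\lambda)=\int_0^\infty e^{-\lambda t}Q_\sigma(t)\,dt$ and write $q=q_0$. These transforms are holomorphic for $\operatorname{Re}\lambda>-c_0$, and
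$$q_1(\lambda)=\frac{q(0)-q(\lambda)}{\lambda}.$$
For large $\operatorname{Re}\lambda$, the transform of $K_{\sigma\tau}-Q_{\sigma+\tau}$ is
$$q_\sigma\,(Z^{-1}-q)^{-1}q_\tau.\tag{6}$$
Call a zero $\lambda$ of $\det(I-q(\lambda)Z)$ a *root*.

Write $\varphi_v=q_{p(v)v}$, which does not depend on $\delta$. Put $\varphi_A=\prod_{v\in A}\varphi_v$, and similarly for $B$. At $\delta=0$ only the edges of cost zero remain, so
$$\det(I-qZ)=(1-z^A\varphi_A)(1-z^B\varphi_B).$$
Let $\theta^\circ=(0,z^\circ)$, where $z^\circ_v=1/P_{p(v)v}$. At this point $z^A\varphi_A$ and $z^B\varphi_B$ are transforms of probability densities. Hence $0$ is a double root, and there is no other root with $\operatorname{Re}\lambda\ge0$.

By the Riemann–Lebesgue lemma, $q(\lambda)\to0$ as $|\lambda|\to\infty$ in $\operatorname{Re}\lambda\ge-c_0/2$. So there are $\eta\in(0,c_0/2)$ and a neighbourhood of $\theta^\circ$ on which exactly two roots $\lambda_1,\lambda_2$ lie in $\operatorname{Re}\lambda\ge-\eta$, both of modulus less than $\eta/N$. We stay in this neighbourhood, chosen to serve both systems.

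Where $\lambda_1\ne\lambda_2$, the roots are locally holomorphic in $\theta$. So are suitable row vectors $\ell_i$ and column vectors $r_i$ with
$$\ell_iq(\lambda_i)=\ell_iZ^{-1},\qquad q(\lambda_i)r_i=Z^{-1}r_i,\qquad-\ell_iq'(\lambda_i)r_i=1.\tag{7}$$
The residue of $(Z^{-1}-q)^{-1}$ at $\lambda_i$ is $r_i\ell_i$. Put $\Lambda_k=k\lambda_1+(N-k)\lambda_2$.

**Lemma 6** *Wherever $\lambda_1\ne\lambda_2$, there are locally holomorphic functions $H,C_0,\dots,C_N$ of $\theta$, which continue analytically along with the roots, such that*
$$\Psi=H-\sum_{k=0}^N C_k/\Lambda_k\tag{8}$$
*for positive $\theta$ with $\operatorname{Re}\lambda_1,\operatorname{Re}\lambda_2<0$. Where $\Lambda_1=0$, we have $C_1=\mathcal A\mathcal B$ with*
$$\begin{aligned}\mathcal A&=\lambda_2^{1-N}\alpha_2^{N-2}\,\pi Z^{-1}(\alpha_2r_1-\alpha_1r_2),&\alpha_i&=\pi(q(0)-Z^{-1})r_i,\\ \mathcal B&=\lambda_2^{1-N}\beta_2^{N-2}\,(\beta_2\ell_1-\beta_1\ell_2)Z^{-1},&\beta_i&=\ell_i(q(0)-Z^{-1})y.\end{aligned}\tag{9}$$

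*Proof.* By Assumption 3, $q_0$ and $q_1$ are square integrable on vertical lines in $\operatorname{Re}\lambda\ge-\eta$ and tend to zero at infinity there. So (6) is integrable on every such line that avoids the roots. Invert the transform and move the contour to $\operatorname{Re}\lambda=-\eta$. This gives
$$K_{\sigma\tau}(t)=\sum_{i=1}^2q_\sigma(\lambda_i)\,r_i\ell_i\,q_\tau(\lambda_i)\,e^{\lambda_it}+O(e^{-\eta t}).$$
The remainder is holomorphic in $\theta$, and its bound is locally uniform.

Substitute this into (5). A product containing a remainder is $O(e^{-\eta t/N})$, so these products integrate to a holomorphic function $H$. The other products sum to $\sum_kC_ke^{\Lambda_kt}$, which proves (8).

To find $C_1$, put
$$a_i=\pi q(\lambda_i)r_i,\quad\bar a_i=\pi q_1(\lambda_i)r_i,\quad b_i=\ell_iq(\lambda_i),\quad\bar b_i=\ell_iq_1(\lambda_i)y.$$
The integrand of (5), multiplied by $N$, is a sum over all choices of an agent with $\sigma=0$ and an agent with $\tau=0$. There are $N$ ways to give the root $\lambda_1$ to exactly one agent, and for each of them this sum factors. Hence $C_1=\mathcal A\mathcal B$, where
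$$\mathcal A=a_1\bar a_2^{N-1}+(N-1)\bar a_1a_2\bar a_2^{N-2},\qquad\mathcal B=b_1\bar b_2^{N-1}+(N-1)\bar b_1b_2\bar b_2^{N-2}.\tag{10}$$
By (7), $\bar a_i=\alpha_i/\lambda_i$ and $\bar b_i=\beta_i/\lambda_i$. Substituting $\lambda_1=-(N-1)\lambda_2$ gives (9). ∎

These objects are explicit when $\delta=0$ and $z$ is positive. We label the roots so that $z^A\varphi_A(\lambda_1)=1$ and $z^B\varphi_B(\lambda_2)=1$. Both are real. The vector $\ell_i$ can be taken positive on $V_i$ and zero elsewhere, with
$$\ell_{i,v}=z_v\,\varphi_v(\lambda_i)\,\ell_{i,p(v)}\qquad(v\in V_i).\tag{11}$$
The vector $r_i$ is then positive on the corresponding cycle and zero elsewhere.

The roots of the second system at $\delta=0$ are $\tilde\lambda_i=\psi_i(\lambda_i)$, where
$$\psi_1=\tilde\varphi_A^{-1}\circ\varphi_A,\qquad\psi_2=\tilde\varphi_B^{-1}\circ\varphi_B$$
are analytic near zero. The two systems have the same routing and the same means, so $\psi_i(0)=0$ and $\psi_i'(0)=1$.

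**Lemma 7** *There is a point $\theta^*=(0,z^*)$, with $z^*$ positive, at which $\lambda_2<0$ and $\Lambda_1=0$. On the smooth hypersurface $\Sigma=\{\Lambda_1=0\}$ near $\theta^*$, the following hold:*

*(a) $\tilde\Lambda_1=0$;*

*(b) $\operatorname{span}(\tilde\ell_1,\tilde\ell_2)=\operatorname{span}(\ell_1,\ell_2)$;*

*(c) $\tilde C_1=\psi_1'(\lambda_1)\,C_1$ at the points with $\delta=0$.*

*Proof.* At $\delta=0$ we can prescribe $\lambda_1$ and $\lambda_2$ independently, by varying one coordinate of $z$ on each cycle. In particular, $\partial\Lambda_1/\partial z_a\ne0$ for $a\in A$.

For small $\varepsilon>0$, follow the path on which $\lambda_2=-\varepsilon$ and $\lambda_1$ increases from $-\varepsilon/2$ to $(N-1)\varepsilon$. Let $\theta^*$ be its endpoint. Along the path $\tilde\lambda_i=\lambda_i+O(\varepsilon^2)$. So in both systems the roots are negative at the start and distinct throughout.

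The right sides of (8) for the two systems are meromorphic on a thin connected neighbourhood of the path. Since $\Psi=\widetilde\Psi$, they agree on an open set of real parameters near its start. They therefore agree on the whole neighbourhood. At $\theta^*$ we have $\Lambda_k=(k-1)N\varepsilon$, so $\Lambda_k$ and $\tilde\Lambda_k$ are nonzero for $k\ne1$. It follows that
$$C_1/\Lambda_1-\tilde C_1/\tilde\Lambda_1\quad\text{is holomorphic near }\theta^*.\tag{12}$$

At $\theta^*$ all the $a_i$ and $\bar a_i$ are positive, so $\mathcal A>0$ by (10). Also $\beta_i=\lambda_i\bar b_i$ is a nonzero linear form in the coordinates of $y$ on $V_i$. Thus $\mathcal A\ne0$ and the forms $\beta_1,\beta_2$ are independent, both at $\theta^*$ and nearby. By (9), at each nearby point of $\Sigma$ the vectors $C_1Z$ span the plane $\operatorname{span}(\ell_1,\ell_2)$ as $y$ varies.

In particular $C_1\ne0$ for some $y$, and (12) forces (a). Hence $\tilde\Lambda_1=\kappa\Lambda_1$ with $\kappa$ holomorphic. Multiplying (12) by $\tilde\Lambda_1$ gives $\tilde C_1=\kappa C_1$ on $\Sigma$. Differentiating $\tilde\Lambda_1=\kappa\Lambda_1$ in $z_a$ shows that $\kappa=\psi_1'(\lambda_1)$ at the points of $\Sigma$ with $\delta=0$, which proves (c). It also shows that $\kappa\ne0$ near $\theta^*$. Since $\tilde C_1Z$ always lies in $\operatorname{span}(\tilde\ell_1,\tilde\ell_2)$, we obtain (b). ∎

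### 5.4 Edges of Cost Zero

**Lemma 8** *Both $\psi_1$ and $\psi_2$ are the identity, and $\tilde\varphi_v=\varphi_v$ for every $v$.*

*Proof.* We work at real points of $\Sigma$ with $\delta=0$ near $\theta^*$. There each $\lambda_i$ ranges over an interval. Both $\ell_i$ and $\tilde\ell_i$ are supported on $V_i$, so by Lemma 7(b) we may scale them to be equal. Equation (11) then gives
$$\tilde\varphi_v(\psi_i(\lambda_i))=\varphi_v(\lambda_i)\qquad(v\in V_i).\tag{13}$$
It follows that $\tilde r_i$ is proportional to $r_i$. Differentiating (13) and using the normalization in (7), we find $\tilde r_i=\psi_i'(\lambda_i)\,r_i$.

By Lemma 7(a), formula (9) applies to both systems, and they share $\pi$ and $q(0)$. That formula is homogeneous of degree one in $r_1$ and of degree $N-1$ in $r_2$. Therefore
$$\tilde C_1=\psi_1'(\lambda_1)\left(\frac{\lambda_2^2\,\psi_2'(\lambda_2)}{\psi_2(\lambda_2)^2}\right)^{N-1}C_1.$$
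Compare this with Lemma 7(c). The bracket is positive and $N\ge2$, so the bracket equals 1. Thus $1/\psi_2(\lambda)-1/\lambda$ is a real constant $c$ on an interval. By analyticity,
$$\varphi_B(\lambda)=\tilde\varphi_B\Big(\frac{\lambda}{1+c\lambda}\Big)\quad\text{near }0.$$

If $c>0$, both sides are analytic on $(0,\infty)$, so they agree there. Letting $\lambda\to\infty$ gives $0=\tilde\varphi_B(1/c)>0$, a contradiction. If $c<0$, inverting the substitution gives the same contradiction with the two systems exchanged. So $\psi_2$ is the identity.

By Lemma 7(a), $\psi_1(\lambda_1)=-(N-1)\lambda_2=\lambda_1$ on an interval, so $\psi_1$ is also the identity. The last claim follows from (13) and analyticity. ∎

### 5.5 The Remaining Edges

So far we have used Lemma 7(b) only at $\delta=0$. Its validity for $\delta\ne0$ determines all the other edges.

**Lemma 9** *For every edge, $\tilde f_{uv}=f_{uv}$ almost everywhere.*

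*Proof.* Suppose not, and let $d$ be the least cost of an edge on which the two laws differ. By Lemma 8, $d\ge1$. Then
$$\tilde q(\lambda)-q(\lambda)=\delta^d\big(\Delta(\lambda)+O(\delta)\big),$$
where $\Delta$ is analytic, not identically zero, and supported on the edges of cost $d$.

Let $\{i,i'\}=\{1,2\}$. On $\Sigma$, Lemma 7(b) lets us write $\tilde\ell_i=s\ell_i+s'\ell_{i'}$. By (7),
$$\tilde\ell_i\,\tilde q(\tilde\lambda_i)=\tilde\ell_iZ^{-1}=s\,\ell_iq(\lambda_i)+s'\,\ell_{i'}q(\lambda_{i'}).$$
Subtracting $\tilde\ell_iq(\tilde\lambda_i)$ gives
$$\tilde\ell_i\,(\tilde q-q)(\tilde\lambda_i)=\tilde\ell_i\big[q(\lambda_i)-q(\tilde\lambda_i)\big]+s'\ell_{i'}\big[q(\lambda_{i'})-q(\lambda_i)\big].$$
For $\delta\ne0$, the vector $\delta^{-d}\tilde\ell_i(\tilde q-q)(\tilde\lambda_i)$ therefore lies in the span of
$$\tilde\ell_i\,\frac{q(\lambda_i)-q(\tilde\lambda_i)}{\lambda_i-\tilde\lambda_i}\qquad\text{and}\qquad\ell_{i'}\big[q(\lambda_{i'})-q(\lambda_i)\big].$$
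The quotient is read as a derivative when $\tilde\lambda_i=\lambda_i$.

Fix a real point of $\Sigma$ with $\delta=0$ near $\theta^*$. By the implicit function theorem, it is a limit of points of $\Sigma$ with $\delta\ne0$. In this limit $\tilde\lambda_i\to\lambda_i$ and, with matching scales, $\tilde\ell_i\to\ell_i$. Each $\varphi_v$ has negative derivative on the real axis, so the two spanning vectors have nonzero limits. These limits are supported on $V_i$ and $V_{i'}$ respectively, so they are independent. Hence there are scalars $c,c'$, depending on the point, with
$$\big(\ell_i\Delta(\lambda_i)\big)_v=\begin{cases}c\;\ell_{i,p(v)}\,\varphi_v'(\lambda_i),&v\in V_i,\\[2pt] c'\,\ell_{i',p(v)}\,\big(\varphi_v(\lambda_{i'})-\varphi_v(\lambda_i)\big),&v\in V_{i'}.\end{cases}\tag{14}$$

We can vary $\lambda_2$, $\ell_1$ and $\ell_2$ independently, over open subsets of $\mathbb R$, $\mathbb R^{V_1}$ and $\mathbb R^{V_2}$. Indeed, put $\lambda_1=-(N-1)\lambda_2$ and solve (11) for $z$. We use this freedom to show that both scalars vanish.

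First take distinct vertices $v,v'$ on the cycle in $V_{i'}$, so that $p(v)\ne p(v')$. Hold the roots and $\ell_i$ fixed, and vary $\ell_{i'}$. The left side of (14) does not change. If $c'\ne0$ at one point, then coordinates $v$ and $v'$ of the left side are nonzero, and their ratio fixes $\ell_{i',p(v)}/\ell_{i',p(v')}$. That ratio is free, so $c'=0$.

Next take distinct $v,v'$ on the cycle in $V_i$. Eliminating $c$ gives the polynomial identity in $\ell_i$
$$(\ell_i\Delta)_v\;\ell_{i,p(v')}\,\varphi_{v'}'=(\ell_i\Delta)_{v'}\;\ell_{i,p(v)}\,\varphi_v',$$
with all functions evaluated at $\lambda_i$. Since $d\ge1$, we have $\Delta_{p(v)v}=0$, so the linear form $(\ell_i\Delta)_v$ does not involve $\ell_{i,p(v)}$. Setting that variable to zero shows that the form vanishes identically. Thus $c=0$.

We conclude that $\ell_i\Delta(\lambda_i)=0$ for an open set of $\ell_i$ and an interval of $\lambda_i$. So the rows of $\Delta$ indexed by $V_i$ vanish identically. This holds for $i=1,2$, a contradiction. ∎

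Combining Theorem 1 with Lemmas 4 and 9, we reach the main result.

**Theorem 2** *Suppose that Assumptions 1–3 hold, that $N\ge2$, and that $G$ has a rigid pair of cycles. Then the order determines $G$, $P$, $N$ and the transit-time distribution of every edge, up to one common unit of time. The condition on $G$ holds for every connected two-way graph that is not complete multipartite. It also holds whenever $G$ has two disjoint cycles with no edge from the second to the first.*

The condition $N\ge2$ is necessary, since the record of one agent does not depend on its transit times. Nor can self-loops be allowed without restriction. If all rows of $P$ are equal and all edges share one density, the record is an i.i.d. sequence whatever that density is.

## 6 The Number of Observations

### 6.1 An Estimator

Lemma 2 suggests a simple estimator for the topology. It takes $T$ detections and a window length $L$.

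1. Compute the empirical frequencies $\hat\pi$. Let $\hat b_k=e_{o_k}-\hat\pi$, where $e_v$ is the unit row vector at $v$.
2. Set $\hat s_0=0$ and $\hat s_k=(1-1/L)\hat s_{k-1}+\hat b_k$.
3. Form $\hat X=\frac1T\sum_{k=1}^T\hat s_{k-1}^{\mathsf T}\hat b_k$ and $\hat F=I+\operatorname{diag}(\hat\pi)^{-1}\hat X$.
4. Return $\hat P=I+\hat\Pi-\hat F^{-1}$, where every row of $\hat\Pi$ is $\hat\pi$.

This takes $O(Tn^2+n^3)$ arithmetic operations. In this section, implied constants depend on $P$ and the densities, but not on $N$, $L$ or $T$. The notation $O_p$ denotes a bound in probability with the same uniformity.

**Lemma 10** *In steady state, if $N\le L\le T$, then $\hat\pi-\pi=O_p(T^{-1/2})$ and*
$$\hat X=\operatorname{diag}(\pi)(F-I)+O_p\big(\sqrt{N/L}+\sqrt{L/T}\big).$$

*Proof.* We use the notation of Lemma 2. The variable $\Gamma_0$ is a centred sum of $N$ independent bounded terms, so stationarity gives $\|\Gamma_k\|_2=O(\sqrt N)$ for all $k$. For monotone weights $\omega_k\in[0,1]$, equation (2) and summation by parts give
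$$\Big\|\sum_k\omega_k\,b(o_k)\Big\|_2=O\Big(\big(\textstyle\sum_k\omega_k^2\big)^{1/2}+\sqrt N\Big).\tag{15}$$
This proves the claim about $\hat\pi$.

Define $b_k$ and $s_k$ as in the estimator, with $\pi$ in place of $\hat\pi$. By (15), $\|s_k\|_2=O(\sqrt L)$. Put $\rho=1-1/L$. Then $\hat s_k=s_k-L(1-\rho^k)(\hat\pi-\pi)$. Since $\sum_k\hat b_k=0$,
$$T\hat X=\sum_ks_{k-1}^{\mathsf T}b_k-\Big(\sum_ks_{k-1}\Big)^{\mathsf T}(\hat\pi-\pi)+L(\hat\pi-\pi)^{\mathsf T}\sum_k\rho^{k-1}\hat b_k.$$
By (15), the last two terms are $O_p(\sqrt{LT})$.

Consider entry $(u,v)$ of the first term. Put $a=\mathbf 1_u-\pi_u$ and $b=\mathbf 1_v-\pi_v$, and now write $s_k$ for coordinate $u$. By (2) and summation by parts,
$$\sum_{k=1}^Ts_{k-1}b(o_k)=\sum_{k=1}^Ta(o_k)\Gamma_k+\sum_{k=1}^Ts_{k-1}D_k-\frac1L\sum_{k=1}^Ts_{k-1}\Gamma_k-s_T\Gamma_T.\tag{16}$$
The second sum on the right is a martingale of $L^2$ norm $O(\sqrt{LT})$. By Cauchy–Schwarz, the last two terms have $L^1$ norms $O(T\sqrt{N/L})$ and $O(\sqrt{LN})$.

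For the first sum, we return to continuous time. Let $t=T/N\ge1$, and let $T'$ be the number of detections in $(0,t]$. Then
$$\sum_{k\le T'}a(o_k)\Gamma_k=\sum_{i,j}Y_{ij},$$
where $Y_{ij}$ is a sum over the detections $k$ made by agent $i$ in $(0,t]$. For $j=i$ its summand is $a(o_k)g(h_k)$. For $j\ne i$ its summand is $a(o_k)\big(g(\text{current destination of }j)-\mathbf 1^TMg\big)$.

Each $Y_{ij}$ involves at most two agents. Its increments over unit time intervals have bounded fourth moments. Residual transit times have uniformly exponential tails, so by (F1) the covariances of these increments decay exponentially with the lag. Their means converge exponentially to the stationary values. These values are $0$ for $i\ne j$ and $\mu=\pi_uPg(u)=\pi_u(F-I)_{uv}$ for $i=j$. Hence
$$\|Y_{ij}\|_2=O(\sqrt t)\quad(i\ne j),\qquad\|Y_{ii}-\mu t\|_2=O(\sqrt t).$$

For distinct $i,j\ge2$, both agents are stationary, and $Y_{ij}$ has conditional mean zero given either one of them. Such terms are therefore orthogonal unless they involve the same pair of agents, and their sum has norm $O(N\sqrt t)$. The other $O(N)$ terms obey the same total bound, after centring, by the triangle inequality. Thus
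$$\sum_{i,j}Y_{ij}=\mu T+O_p(\sqrt{NT}).$$

In the same way, each agent's number of detections differs from $t$ by $O(\sqrt t)$ in $L^2$. These numbers are independent, and all but the first have mean exactly $t$. So $T'-T=O_p(\sqrt T)$. For each fixed $c$, the sum of $|\Gamma_k|$ over $|k-T|\le c\sqrt T$ has mean $O(\sqrt{NT})$. Replacing $T'$ by $T$ therefore costs $O_p(\sqrt{NT})$. Dividing (16) by $T$ completes the proof. ∎

### 6.2 Dependence on the Number of Agents

**Theorem 3** *Fix a network satisfying Assumptions 1–3, and observe it in steady state. There is a constant $C$, depending on $P$ and the transit densities but not on $N$, with the following property. If $0<\varepsilon<1$, $L\ge CN/\varepsilon^2$ and $T\ge CL/\varepsilon^2$, then*
$$\max_{u,v}|\hat P_{uv}-P_{uv}|\le\varepsilon$$
*with probability at least $0.9$. In particular, thresholding $\hat P$ at half the least positive entry of $P$ recovers $G$ from $O(N)$ detections with this probability.*

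*Conversely, there are two fixed networks with different graphs for which no test on $N/4$ timestamped detections succeeds with probability above $1/2+o(1)$ as $N\to\infty$.*

*Proof.* The map $(\hat\pi,\hat X)\mapsto\hat P$ is smooth near $(\pi,\operatorname{diag}(\pi)(F-I))$ and takes the value $P$ there. The upper bound follows from Lemma 10.

For the converse, take the two orientations of a triangle, with all transit times uniform on $[1/2,3/2]$. No agent is detected twice during $[0,1/2)$. In both networks, each stationary agent is independently detected in that interval with probability $1/2$, at a uniform time and a uniform vertex. The timestamped records of the interval thus have the same law. They contain at least $N/4$ detections with probability tending to one. ∎

For a fixed network in our model, this answers the question in [1] about the effect of adding agents. The number of observations needed grows at most linearly in $N$, and in general it grows no more slowly.

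## 7 Conclusion

We have shown that independent semi-Markov agents serve as clocks for one another. Under Assumptions 1–3, the order of their detections determines the directed topology, the routing and the number of agents. With at least two agents it determines the mean transit times up to scale. If the graph also has a rigid pair of cycles, it determines the whole motion model up to the unit of time.

Several questions remain. We have not proved Theorem 2 for graphs without a rigid pair, such as directed cycles and complete multipartite graphs, and we know of no counterexample among them. Heavy-tailed transit times need a different argument, since ours continues Laplace transforms to the left of zero. The proof of Theorem 2 uses rare stretches of the record, and the best rate for estimating the distributions is open. Finally, Theorem 3 settles the dependence on $N$, but its constant leaves open the dependence on the size of the network.

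## References

1. Marinakis, D., Giguère, P., Dudek, G.: Learning network topology from simple sensor data. In: Canadian Conference on Artificial Intelligence (2007)
2. Makris, D., Ellis, T., Black, J.: Bridging the gaps between cameras. In: IEEE Conference on Computer Vision and Pattern Recognition (2004)
3. Tieu, K., Dalley, G., Grimson, W.E.L.: Inference of non-overlapping camera network topology by measuring statistical dependence. In: IEEE International Conference on Computer Vision (2005)
4. Marinakis, D., Dudek, G.: A practical algorithm for network topology inference. In: IEEE International Conference on Robotics and Automation (2006)
5. Brown, M.: An M/G/∞ estimation problem. *Annals of Mathematical Statistics* **41** (1970)
6. Gupta, H., Mandjes, M., Ravner, L., Wang, J.: Uncovering the topology of an infinite-server queueing network from population data. arXiv:2506.07057 (2025)
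7. Martin, J., Pryer, T., Zanetti, L.: Wireless network topology inference: a Markov chains approach. arXiv:2501.17532 (2025)
8. Benjamini, I., Kozma, G.: Counting bats. arXiv:1304.3149 (2013)
9. Batu, T., Guha, S., Kannan, S.: Inferring mixtures of Markov chains. In: Conference on Learning Theory (2004)
10. Seroussi, G., Szpankowski, W., Weinberger, M.J.: Deinterleaving finite memory processes via penalized maximum likelihood. *IEEE Transactions on Information Theory* **58** (2012)
11. Pemmasani, A.: What the occupation law of a finite Markov chain determines: time reversal and principal minors. arXiv:2611.14587 (2026)
12. Kemeny, J.G., Snell, J.L.: *Finite Markov Chains*. Van Nostrand (1960)
13. Gordin, M.I.: The central limit theorem for stationary processes. *Soviet Mathematics Doklady* **10** (1969)
14. Donsker, M.D., Varadhan, S.R.S.: Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics* **28** (1975)
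15. Feller, W.: On the integral equation of renewal theory. *Annals of Mathematical Statistics* **12** (1941)
16. Asmussen, S.: *Applied Probability and Queues*, 2nd edn. Springer (2003)
17. Thorisson, H.: *Coupling, Stationarity, and Regeneration*. Springer (2000)
18. Baccelli, F., Brémaud, P.: *Elements of Queueing Theory*, 2nd edn. Springer (2003)
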